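# Sharp High Probability Bounds for Stochastic Continuous Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Continuous Greedy (SCG) maximizes a monotone DR-submodular function using one stochastic gradient and one linear optimization per iteration. Its established rate of convergence to $(1-1/e)OPT$ is $T^{-1/3}$, in expectation. Becker, Gao, Zadouri and Mirzasoleiman reported that single runs follow the optimal rate $T^{-1/2}$, and stated a theorem to that effect. We show that their theorem is false, and we determine the true rate.

With momentum parameter $1/T$ and isotropic Gaussian noise, unmodified SCG is minimax optimal with high probability, up to a logarithm. For general sub-Gaussian noise in dimension $d$, SCG with a tiny random start has error of order
$$\min\{\sqrt{d/T},\,T^{-1/3}\}+\sqrt{\log(1/\delta)/T}$$
with probability $1-\delta$, again up to a logarithm, and no momentum schedule does better. The main proof runs the algorithm backward in time. Finally, one additional vector of state gives the optimal rate $\sqrt{\log(1/\delta)/T}$ in every dimension, without Hessian estimates or projections onto the constraint set.

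## 1 INTRODUCTION

Continuous DR-submodular functions model diminishing returns in budget allocation, quadratic programming and relaxations of subset selection. They need not be concave. Even so, the continuous greedy method maximizes a monotone one to within a factor $1-1/e$ [3, 5]. In the stochastic problem
$$\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_{z\sim P}[\tilde F(x,z)],$$
the set $\mathcal C\subset\mathbb R^d_+$ is convex, and only noisy gradients of $F$ are available.

The basic projection-free method for this problem is SCG [15], which feeds a moving average of stochastic gradients to continuous greedy. Its analysis balances the noise of this average against its lag and gives error $T^{-1/3}$. The optimal order $T^{-1/2}$ was later reached by other algorithms. SCG++ [10] and one-sample Frank–Wolfe [20] need second-order regularity of the sample functions. Boosted projected gradient ascent (PGA) [21] needs projections. All of these guarantees hold in expectation.

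Becker et al. [2] asked what can be promised about a single run. For boosted PGA they bounded the average value of the iterates, and for SCG++ they obtained the rate $T^{-1/4}$. Their most striking claim is that plain SCG converges at rate $\sqrt{\log(1/\delta)/T}$ under sub-Gaussian noise. This would make the more elaborate methods unnecessary. However, the proof treats the nonnegative norms of the gradient errors as mean-zero variables, and we show that the statement fails in dimension three.

This paper settles the question behind that claim. Our contributions are the following.

- **SCG is nearly optimal.** With momentum parameter $1/T$ and a polynomially small random start, its error is $\tilde O(\sqrt{(d+\log(1/\delta))/T})$ when the noise has unit size in each direction (Theorem 1). No algorithm does better, up to the logarithm (Proposition 1).
- **Gaussian noise needs no random start.** In this case the bound holds for the original algorithm, which uses no problem constants (Theorem 2).
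- **Bounded variance suffices for the $T^{-1/2}$ rate.** Only the dependence on $\delta$ changes (Theorem 3).
- **These rates are sharp for SCG.** For noise of unit norm, every momentum schedule has error $\Omega(\min\{\sqrt{d/T},T^{-1/3}\})$ on some instance (Theorem 4). The single schedule $1/T$ matches both terms, the first up to a logarithm.
- **A small modification is optimal in every dimension.** Anchored SCG has error $O(\sqrt{\log(1/\delta)/T})$, still with one sample and one linear optimization per iteration (Theorem 5).

**Table 1.** Error relative to $(1-1/e)OPT$ after $O(T)$ samples, at fixed confidence and for noise of unit norm.

| Algorithm | Requirements | Guarantee | Error |
|---|---|---|---|
| SCG [15] | bounded variance | expectation | $T^{-1/3}$ |
| SCG [2] | bounded variance | output, w.h.p. | does not converge |
| SCG++ [10] | sample Hessian bounds | expectation | $T^{-1/2}$ |
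| SCG++ [2] | sample Hessian bounds | output, w.h.p. | $T^{-1/4}$ |
| Boosted PGA [2, 21] | bounded noise, projections | average value, w.h.p. | $T^{-1/2}$ |
| SCG, Theorem 2 | isotropic Gaussian noise | output, w.h.p. | $\tilde\Theta(T^{-1/2})$ |
| SCG, Theorems 1, 3, 4 | bounded variance, random start | output, w.h.p. | $\tilde\Theta(\min\{\sqrt{d/T},T^{-1/3}\})$ |
| Anchored SCG, Theorem 5 | sub-Gaussian noise | output, w.h.p. | $\Theta(T^{-1/2})$ |

## 2 RELATED WORK

**Stochastic continuous submodular maximization.** PGA attains $OPT/2-\epsilon$ in expectation with $O(\epsilon^{-2})$ samples [11], and boosting raises the ratio to $1-1/e$ [21]. The projections can be replaced by a separation oracle [16]. For methods based on linear optimization, with smoothness assumed only for $F$, the best published bound we know of is $O(\epsilon^{-3})$ [15, 17]. The standard bound for momentum Frank–Wolfe has the same exponent [4]. An $\Omega(\epsilon^{-2})$ lower bound appears in [10]. The analyses of SCG in [2, 15] bound the norm of the error of the momentum vector. With our schedule that error need not tend to zero.

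**Online learning and projection-free methods.** Lemma 1 is a weighted and windowed form of the be-the-leader inequality [13]. Meta-Frank–Wolfe [6] uses a separate online learner for each greedy step. Here one learner chooses all the increments, as in the online-to-nonconvex conversion of [9]. For convex objectives, optimal sample complexity with linear optimization is obtained in [1, 14, 19]. Anchored SCG borrows from [1, 19] the idea of coupling an infeasible iterate to the answers of the linear oracle.

**Time reversal.** Reversibility and volume preservation are familiar from Hamiltonian sampling [7] and fluctuation theorems [8]. Bounding the bias of a data-dependent choice by a change of measure is in the spirit of [18]. We know of no published use of these ideas to analyze continuous greedy.

## 3 BACKGROUND AND PROBLEM FORMULATION

**Continuous submodular functions.** Let $\mathcal X=\prod_{i=1}^d[0,a_i]$. A differentiable function $F:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular if $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$ coordinatewise. Let $\mathcal C\subseteq\mathcal X$ be compact and convex, and let $x^*$ maximize $F$ over $\mathcal C$, with value $OPT$. Since $F$ is concave along nonnegative directions,
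$$OPT\le F(x\vee x^*)\le F(x)+\langle\nabla F(x),x^*\rangle\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Stochastic maximization.** A query at $x\in\mathcal X$ returns $g(x,z)=\nabla F(x)+\xi(x,z)$, where $z\sim P$ is a fresh sample. The map $g$ is measurable and $\mathbb E_z\xi(x,z)=0$. This includes $g=\nabla\tilde F$, but we assume no continuity of the noise in $x$.

The linear oracle is a fixed measurable map $v(m)\in\arg\max_{v\in\mathcal C}\langle m,v\rangle$. We measure an output $x_T$ by its error
$$\Delta_T=(1-1/e)\,OPT-F(x_T).$$
Norms are Euclidean, $B(r)$ is the ball of radius $r$ about the origin, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants in all formal statements. Throughout, $T\ge2$.

## 4 HIGH-PROBABILITY BOUNDS FOR STOCHASTIC CONTINUOUS GREEDY

We use the following assumptions, with $D,L,\sigma>0$.

**Assumption 1.** The set $\mathcal C\cup\{0\}$ has diameter at most $D$.

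**Assumption 2.** The gradient $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 3.** For every $x\in\mathcal X$, $\ \mathbb E_z\exp(\|\xi(x,z)\|^2/\sigma^2)\le e$.

We write $V=\sigma+LD$. We also let $\tau>0$ bound the noise in each single direction:
$$\mathbb E_z\exp\langle u,\xi(x,z)\rangle\le\exp(\tau^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^d,\ x\in\mathcal X.\tag{2}$$
One can always take $\tau=\sqrt2\sigma$ (Appendix A.1). For isotropic noise $\tau$ is much smaller: $\mathcal N(0,\tau^2I)$ satisfies Assumption 3 with $\sigma=2\tau\sqrt d$.

### 4.1 Stochastic Continuous Greedy

Fix a deterministic schedule $\rho_t\in(0,1]$ and a perturbation level $\gamma\in[0,1/T]$. Draw $u$ uniformly from $B(\gamma D)$ and, independently, $\bar g_0$ uniformly from $B(\gamma V/T)$. Starting from $x_0=0$, compute for $t=1,\dots,T$
$$
\begin{aligned}
q_t&=\mathcal P_{\mathcal X}(x_{t-1}+u), &\qquad \bar g_t&=(1-\rho_t)\bar g_{t-1}+\rho_t\,g(q_t,z_t),\\
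v_t&=v(\bar g_t), & x_t&=x_{t-1}+v_t/T.
\end{aligned}\tag{3}
$$
Here $\mathcal P_{\mathcal X}$ clips each coordinate to the box. The output $x_T$ lies in $\mathcal C$. For $\gamma=0$ this is the SCG algorithm of [15].

In this subsection $\rho_t=1/T$. Define
$$w_t=(1-1/T)^{T-t}\in[1/e,1],\qquad \mu_t=\nabla F(x_{t-1}),\qquad \xi_t=\xi(q_t,z_t).$$
We absorb $\bar g_0$ into the first sample by setting $g_1=g(q_1,z_1)+(T-1)\bar g_0$, and $g_t=g(q_t,z_t)$ for $t\ge2$.

The vector $\bar g_t$ remembers the entire run, so it is a poor estimate of $\mu_t$. The first lemma shows that this lag costs nothing. In total, the directions $v_t$ do as well as $x^*$ against every shorter average of the samples.

**Lemma 1.** *For $1\le k\le T$, let $J_t=\{j\ge1:t-k<j\le t\}$ and $m_t=\sum_{j\in J_t}w_jg_j\big/\sum_{j\in J_t}w_j$. On every run,*
$$\sum_{t=1}^Tw_t\langle m_t,v_t-x^*\rangle\ge0.$$

Taking $k=1$ leaves one term to control, namely $\sum_tw_t\langle\xi_t,v_t-x^*\rangle$. It is not a martingale, because $v_t$ is chosen after $\xi_t$ is seen. However, the update (3) is invertible. In the backward run, $q_t$ and $v_t$ are recovered *before* $z_t$ is used, so the sum becomes a martingale. The cost of changing direction is a ratio of volumes.

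**Lemma 2 (time reversal).** *Let $\gamma>0$, $Y_t=(x_t+u,\bar g_t)\in\mathbb R^{2d}$ and $K_0=B(\gamma D)\times B(\gamma V/T)$. Let $\psi_1,\dots,\psi_T$ be measurable functions with $\mathbb E_z\,e^{\psi_t(q,v,z)}\le1$ for all $q\in\mathcal X$ and $v\in\mathcal C$. Then for every Borel set $K\subseteq\mathbb R^{2d}$,*
$$\mathbb E\Big[\exp\Big(\sum_{t=1}^T\psi_t(q_t,v_t,z_t)\Big)\mathbf 1\{Y_T\in K\}\Big]\le4^d\,\frac{\mathrm{vol}(K)}{\mathrm{vol}(K_0)}.$$

The two lemmas give our main upper bound.

**Theorem 1.** *Run SCG with $\rho_t=1/T$ under Assumptions 1–3, and let $\delta\in[e^{-T},1/2]$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $0<\gamma\le1/T$, then*
$$\Delta_T\le\tau D\sqrt{\frac{18\,d\log(1/\gamma)+2\log(2/\delta)}{T}}+\frac{3VD}{T}.$$

*(b) If $0\le\gamma\le1/T$, then*
$$\Delta_T\le O\bigg(\Big(\frac{\sigma^2LD^4}{T}\Big)^{1/3}+\sigma D\sqrt{\frac{\log(1/\delta)}T}+\frac{VD}T\bigg).$$

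The perturbation needs no tuning. It may be as small as any inverse power of $T$, because it enters only through a logarithm. Part (b) applies Lemma 1 with a window $k$ that is chosen in the analysis and is unknown to the algorithm. The proofs are in Appendices A.2–A.4.

#### 4.1.1 The Unperturbed Algorithm under Gaussian Noise

Gaussian noise makes a small perturbation statistically invisible. The perturbation can then be removed from the algorithm and kept only in the proof (Appendix A.5).

**Theorem 2.** *Suppose that Assumptions 1–2 hold and $g(x,z)=\nabla F(x)+z$, where $z\sim\mathcal N(0,\Sigma)$ and $0\prec\tau_0^2I\preceq\Sigma\preceq\tau^2I$. Put $V=2\tau\sqrt d+LD$. Run SCG with $\gamma=0$ and $\rho_t=1/T$. For $\delta\in[2e^{-T/2},1/2]$, with probability at least $1-\delta$,*
$$\Delta_T\le\tau D\sqrt{\frac{18\,d\log(2VT/\tau_0)+4\log(2/\delta)}{T}}+\frac{3VD}T.$$

For isotropic noise, $d\tau^2$ is the total variance. At fixed total variance the rate is therefore $\tilde O(T^{-1/2})$, with the dimension appearing only inside a logarithm.

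#### 4.1.2 Bounded Variance

Under a variance bound alone, the SCG bound in [2, Theorem 3] does not converge at any fixed confidence. Our argument still applies in this setting (Appendix A.6).

**Theorem 3.** *Suppose that Assumptions 1–2 hold and $\mathbb E_z\|\xi(x,z)\|^2\le\sigma^2$ for all $x$. Run SCG with $\rho_t=1/T$ and $0<\gamma\le1/T$. For $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\Delta_T\le O\bigg(\min\Big\{\sigma D\sqrt{\frac{d\log(1/\gamma)}T},\ \Big(\frac{\sigma^2LD^4}T\Big)^{1/3}\Big\}+\frac{\sigma D}{\sqrt{\delta T}}+\frac{VD}T\bigg).$$

### 4.2 Lower Bounds

A standard testing argument shows that the leading terms in Theorems 1(a) and 2 are minimax optimal, up to the logarithm.

**Proposition 1.** *Let $d\ge2$, $D,\tau>0$ and $\delta\le1/8$. There is a set $\mathcal C$ satisfying Assumption 1 with the following property. For every algorithm that makes $T$ queries with $\mathcal N(0,\tau^2I)$ noise, some monotone linear $F$ gives*
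$$\Delta_T\ge\Omega\Big(\tau D\sqrt{(d+\log(1/\delta))/T}\Big)$$
*with probability at least $\delta$. For a suitable noise satisfying Assumption 3, the same holds with the bound $\Omega(\sigma D\sqrt{\log(1/\delta)/T})$.*

When the noise is concentrated in few directions, $\tau$ is of order $\sigma$, and Theorem 1(a) exceeds $\sigma D/\sqrt T$ by a factor of about $\sqrt d$. SCG really pays this factor, whatever its schedule.

**Theorem 4.** *Fix $L,D,\sigma>0$ and any schedule $\rho_1,\dots,\rho_T\in(0,1]$.*

*(a) Let $d\ge3$ and $T\ge\max\{LD/\sigma,\,2\sigma^2/(LD)^2\}$. On some instance satisfying Assumptions 1–3, SCG with $\gamma=0$ has, with probability at least $0.9$,*
$$\Delta_T\ge\Omega\Big(\min\Big\{\sigma D\sqrt{d/T},\ (\sigma^2LD^4/T)^{1/3}\Big\}\Big).$$
*The same holds for every $\gamma\le\gamma_0:=\sigma\min_t\rho_t^2\big/(4200\,VT^{3/2}\sqrt d)$.*

*(b) Suppose that the schedule is nonincreasing, $\rho_1\ge1/2$ and $\sigma\sqrt{\rho_T}\le LD$. On some instance satisfying Assumptions 1–3, with $d=3$ and additive i.i.d. Gaussian noise, SCG with $\gamma=0$ has $\Delta_T\ge\Omega(\sigma D\sqrt{\rho_T})$ with probability at least $0.9$.*

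The instance has one good coordinate and many decoys. Each decoy is nearly tied with the good coordinate until noise lifts it into the lead. The decoy then saturates quickly, but the momentum keeps selecting it. Appendices A.7 and A.8 contain the proofs.

Theorem 4 of [2] asserts the rate $T^{-1/2}$ for $\rho_t=t^{-\alpha}$ with any $\alpha\in(0,1)$. With its sub-Gaussian hypothesis read in the usual sense of Assumption 3, part (b) refutes it for every such $\alpha$, since the error can be $\Omega(T^{-\alpha/2})$.

Now fix $L,D,\sigma$, and let $d\ge3$, $T$ be large and $\delta\in[e^{-T},1/8]$. Theorems 1 and 4(a), together with Proposition 1, identify the best error that SCG with $\gamma\le\gamma_0$ can guarantee at confidence $1-\delta$. Up to a factor $O(\sqrt{\log T})$, it equals
$$\min\Big\{\sigma D\sqrt{\frac dT},\ \Big(\frac{\sigma^2LD^4}T\Big)^{1/3}\Big\}+\sigma D\sqrt{\frac{\log(1/\delta)}T}.\tag{4}$$
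For the upper bound, take $\rho_t=1/T$, with $\gamma=T^{-5}$ if $d\le T$ and $\gamma=0$ otherwise.

### 4.3 Anchored Stochastic Continuous Greedy

To remove the first term of (4), the algorithm must abandon a direction that leads only by luck. We add a slowly moving anchor $y_t$, and push the momentum away from directions that are used more heavily than the anchor suggests.

Set $\rho=T^{-1/2}$, $U=\sigma+LD\,T^{-1/4}$ and $\beta=U/D$. Start from $x_0=y_1=0$, and let $p_1$ be the mean of $\lceil\sqrt T\rceil$ stochastic gradients at the origin. For $t=1,\dots,T$, draw $g_t=g(x_{t-1},z_t)$ and compute
$$
\begin{aligned}
v_t&=v(p_t), &\qquad p_{t+1}&=(1-\rho)p_t+\rho\big(g_t-\beta(v_t-y_t)\big),\\
x_t&=x_{t-1}+v_t/T, & y_{t+1}&=\mathcal P_{B(D)}\big(y_t+\tfrac\rho\beta(g_t-p_t)\big).
\end{aligned}
$$
The map $\mathcal P_{B(D)}$ only rescales a vector, and the anchor need not be feasible.

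**Theorem 5.** *Under Assumptions 1–3, let $T\ge49$ and $\delta\in[e^{-T},1/2]$. With probability at least $1-\delta$, the output $x_T\in\mathcal C$ of Anchored SCG satisfies*
$$F(x_T)\ge\Big(1-\frac1e\Big)OPT-O\bigg(\sigma D\sqrt{\frac{\log(1/\delta)}T}+\frac{LD^2}{T^{3/4}}\bigg).$$

By Proposition 1, the leading term is optimal in $\sigma$, $D$, $T$ and $\delta$. It is the term that [2] sought for SCG. The proof is in Appendix A.9.

## 5 CONCLUSION

We determined the high-probability rate of SCG up to a logarithm. In fixed dimension, or under isotropic Gaussian noise, the familiar $T^{-1/3}$ rate comes from a momentum that forgets too quickly. In high dimension with unfavorable noise it is a real limit of SCG, and an anchor removes it. We do not know whether the logarithm in Theorem 1(a) is necessary, or whether its random start can be dropped for arbitrary noise.

## A PROOFS

### A.1 Background

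**Progress of continuous greedy.** Let $x_0=0$ and $x_t=x_{t-1}+v_t/T$ for any $v_t\in\mathcal C$. Smoothness and (1) give
$$OPT-F(x_t)\le\Big(1-\frac1T\Big)\big(OPT-F(x_{t-1})\big)+\frac1T\langle\mu_t,x^*-v_t\rangle+\frac{LD^2}{2T^2}.$$
Iterating, and using $(1-1/T)^T\le1/e$ and $F(0)\ge0$, we obtain
$$\Delta_T\le\frac{LD^2}{2T}+\frac1T\sum_{t=1}^Tw_t\langle\mu_t,x^*-v_t\rangle.\tag{5}$$

**Scalar concentration.** If $\mathbb EX=0$ and $\mathbb Ee^{X^2}\le e$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2}$ for all $\lambda$. For $|\lambda|\le1$ this follows from $e^s\le s+e^{s^2}$ and Jensen's inequality. For $|\lambda|>1$ it follows from $\lambda X\le(\lambda^2+X^2)/2$. Hence Assumption 3 implies (2) with $\tau=\sqrt2\sigma$.

**Vector concentration.** We use [12, Theorem 2.1(ii)]. Let $\xi_j$ be martingale differences in Euclidean space with $\mathbb E[\exp(\|\xi_j\|^2/\sigma^2)\mid\text{past}]\le e$, and let $c_j$ be deterministic. Then for $\lambda\ge0$,
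$$\mathbb P\Big(\Big\|\sum_jc_j\xi_j\Big\|\ge\sqrt2(1+\lambda)\,\sigma\Big(\sum_jc_j^2\Big)^{1/2}\Big)\le e^{-\lambda^2/3}.\tag{6}$$

### A.2 Proof of Lemma 1

Let $S_t=\sum_{j=1}^tw_jg_j$. By induction, $S_t=Tw_t\bar g_t$ for $t\ge1$. Thus $v_t$ maximizes $\langle S_t,\cdot\rangle$ over $\mathcal C$, and
$$R_t:=\langle S_t,v_t-x^*\rangle=\max_{v\in\mathcal C}\langle S_t,v-x^*\rangle\ge0.$$
Set $S_j=0$ and $R_j=0$ for $j\le0$, and let $W_t=\sum_{j\in J_t}w_j$. Then
$$W_t\langle m_t,v_t-x^*\rangle=\langle S_t-S_{t-k},v_t-x^*\rangle\ge R_t-R_{t-k}.$$
Summing over $t$ gives $\sum_tW_t\langle m_t,v_t-x^*\rangle\ge0$.

Let $b=\sum_{i=0}^{k-1}(1-1/T)^i$. For $t\ge k$ we have $W_t=bw_t$. For $t<k$ we have $W_t\le bw_t$ and $\langle m_t,v_t-x^*\rangle=R_t/W_t\ge0$. Replacing every $W_t$ by $bw_t$ therefore cannot decrease the sum. Dividing by $b$ proves the lemma. ∎

### A.3 Proof of Lemma 2

Let $\theta=1-1/T$. For each $z$, define a map on all of $\mathbb R^{2d}$ by $\Phi_z(y,m)=(y',m')$, where
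$$m'=\theta m+\tfrac1Tg(\mathcal P_{\mathcal X}y,z),\qquad y'=y+\tfrac1Tv(m').$$
Then $Y_t=\Phi_{z_t}(Y_{t-1})$. The map is a Borel bijection, with inverse
$$y=y'-\tfrac1Tv(m'),\qquad m=\theta^{-1}\big(m'-\tfrac1Tg(\mathcal P_{\mathcal X}y,z)\big).\tag{7}$$
It first scales $m$ by $\theta$, then translates $m$ by a function of $y$, and then translates $y$ by a function of $m'$. By Fubini's theorem, each translation preserves Lebesgue measure. No continuity of $g$ or $v$ is needed for this. So $\Phi_z$ multiplies volumes by exactly $\theta^d$.

Fix $z_1,\dots,z_T$. A trajectory is then determined by its endpoint $Y_T=Y$. Let $\Psi(Y,z_1,\dots,z_T)$ be the value of $\sum_t\psi_t(q_t,v_t,z_t)$ along that trajectory. The initial state $Y_0$ is independent of the samples, and its density is at most $1/\mathrm{vol}(K_0)$. We change variables from $Y_0$ to $Y$ and apply Tonelli's theorem. This bounds the expectation in the lemma by
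$$\frac{\theta^{-dT}}{\mathrm{vol}(K_0)}\int_K\mathbb E_{z_1,\dots,z_T}\big[e^{\Psi(Y,z_1,\dots,z_T)}\big]\,dY.$$

Inside the integral, $Y$ is fixed and the $z_t$ are i.i.d. with law $P$. By (7), the state $Y_t=(y_t,\bar g_t)$ depends only on $Y$ and $z_{t+1},\dots,z_T$. The same is then true of
$$v_t=v(\bar g_t)\qquad\text{and}\qquad q_t=\mathcal P_{\mathcal X}(y_t-v_t/T).$$
Hence $z_1$ occurs in $\Psi$ only as the last argument of $\psi_1$, and integrating it out gives a factor of at most $1$. Repeating this for $z_2,\dots,z_T$ in turn shows that the inner expectation is at most $1$. Finally, $\theta^{-T}\le4$ for $T\ge2$. ∎

### A.4 Proof of Theorem 1

Write $g_t=\mu_t+\xi_t+\zeta_t$. Clipping is nonexpansive, so $\|q_t-x_{t-1}\|\le\gamma D$. Therefore
$$\|\zeta_t\|\le\gamma LD+\gamma V\le2\gamma V\le2V/T.\tag{8}$$
Let $N_t=\sum_{j\in J_t}w_j\xi_j/W_t$. For $j\in J_t$ we have $\|\mu_j-\mu_t\|\le LD(k-1)/T$. By Lemma 1, the sum in (5) is at most $\sum_tw_t\langle m_t-\mu_t,v_t-x^*\rangle$. So for every $k\le T$,
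$$\Delta_T\le\frac{3VD}T+\frac{LD^2(k-1)}T+\frac1T\sum_{t=1}^Tw_t\langle N_t,v_t-x^*\rangle.\tag{9}$$

**Part (a).** Take $k=1$, so that $N_t=\xi_t$, and put $\ell=\log(2/\delta)\le T+\log2$.

We first locate the final state. By (6), with probability at least $1-\delta/2$,
$$\Big\|\frac1T\sum_tw_t\xi_t\Big\|\le\frac{\sigma(\sqrt2+\sqrt{6\ell})}{\sqrt T}\le4\sigma.$$
Let $c=\frac1T\sum_tw_t\nabla F(0)$. Since $\bar g_T=\frac1T\sum_tw_tg_t$, on this event $\|\bar g_T-c\|\le LD+V+4\sigma\le5V$. Hence $Y_T$ lies in the deterministic set $K=B(2D)\times(c+B(5V))$. Because $2\le T\le1/\gamma$,
$$4^d\,\frac{\mathrm{vol}(K)}{\mathrm{vol}(K_0)}=\Big(\frac{40T}{\gamma^2}\Big)^d\le e^H,\qquad H:=9d\log(1/\gamma).\tag{10}$$

By (2), Lemma 2 applies to
$$\psi_t(q,v,z)=\lambda w_t\langle\xi(q,z),v-x^*\rangle-\lambda^2\tau^2D^2/2.$$
Markov's inequality gives $\mathbb P(\sum_t\psi_t>H+\ell,\ Y_T\in K)\le\delta/2$. Choose $\lambda=\sqrt{2(H+\ell)/T}\,/(\tau D)$. Then, with probability at least $1-\delta$,
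$$\sum_tw_t\langle\xi_t,v_t-x^*\rangle\le\tau D\sqrt{2T(H+\ell)}.$$
Substituting into (9) proves (a).

**Part (b).** The sum in (9) is at most $DZ$, where $Z=\sum_t\|N_t\|$. Put $s_t=e\sigma/\sqrt{\min(t,k)}$. Given the history before the window $J_t$, inequality (6) yields
$$\mathbb P\big(\|N_t\|\ge\sqrt2(1+\lambda)s_t\big)\le e^{-\lambda^2/3}.$$
So $\|N_t\|$ has conditional mean $O(s_t)$. After centering, it is conditionally sub-Gaussian with parameter $O(s_t)$.

Split the times into the classes $I_i=\{i,i+k,i+2k,\dots\}\cap[1,T]$ for $i=1,\dots,k$. Within one class the windows are disjoint, so the centered norms form a martingale difference sequence. For $p\ge2$, their sum has $L^p$ norm $O\big(\sqrt p\,(\sum_{t\in I_i}s_t^2)^{1/2}\big)$. Moreover,
$$\sum_{t=1}^Ts_t\le\frac{3e\sigma T}{\sqrt k},\qquad\sum_{i=1}^k\Big(\sum_{t\in I_i}s_t^2\Big)^{1/2}\le e\sigma\sum_{i=1}^k\Big(\frac1{\sqrt i}+\frac{\sqrt T}k\Big)\le3e\sigma\sqrt T.\tag{11}$$
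Minkowski's inequality now gives $\|Z\|_{L^p}=O(\sigma T/\sqrt k+\sigma\sqrt{pT})$. For $p=\max\{2,\log(1/\delta)\}$, Markov's inequality gives $Z\le e\|Z\|_{L^p}$ with probability at least $1-\delta$.

Finally, take $k=\min\{T,\lceil(\sigma T/(LD))^{2/3}\rceil\}$. Then
$$\frac{LD^2(k-1)}T\le\Big(\frac{\sigma^2LD^4}T\Big)^{1/3},\qquad\frac{\sigma D}{\sqrt k}\le\Big(\frac{\sigma^2LD^4}T\Big)^{1/3}+\frac{\sigma D}{\sqrt T},$$
and (9) proves (b). ∎

### A.5 Proof of Theorem 2

We compare the unperturbed run with a run that uses $\gamma=\tau_0/(2VT)\le1/T$. In both runs, the iterates $x_t$ are the same deterministic function of $(g_1,\dots,g_T)$. Let $\mathbb P_0$ be the law of this sequence in the unperturbed run. Let $\mathbb Q$ be its law in the perturbed run, given $(u,\bar g_0)$.

Given the past, $g_t$ has law $\mathcal N(\mu_t,\Sigma)$ under $\mathbb P_0$ and law $\mathcal N(\mu_t+\zeta_t,\Sigma)$ under $\mathbb Q$. Under $\mathbb Q$, the likelihood ratio of one step has conditional second moment $\exp(\zeta_t^\top\Sigma^{-1}\zeta_t)$. By (8), this is at most $e^{1/T^2}$. Hence
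$$\mathbb E_{\mathbb Q}\big[(d\mathbb P_0/d\mathbb Q)^2\big]\le e^{1/T}\le2.$$
By the Cauchy–Schwarz inequality, $\mathbb P_0(A)^2\le2\mathbb Q(A)$ for every event $A$.

Let $A$ be the event that the claimed bound fails, and average over $(u,\bar g_0)$. Theorem 1(a), applied with $\sigma=2\tau\sqrt d$ and failure probability $\delta^2/2$, gives $\mathbb P_0(A)^2\le\delta^2$. ∎

### A.6 Proof of Theorem 3

Inequality (9) holds on every run, and it suffices to prove each term of the minimum separately.

The variance bound gives $\mathbb E[\|N_t\|^2\mid\text{history before }J_t]\le s_t^2$. Use the classes $I_i$ again. By (11), $Z$ is at most $3e\sigma T/\sqrt k$ plus a variable of $L^2$ norm at most $3e\sigma\sqrt T$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\Delta_T\le\frac{3VD}T+\frac{LD^2(k-1)}T+\frac{3e\sigma D}{\sqrt k}+\frac{3e\sigma D}{\sqrt{\delta T}}.$$
The earlier choice of $k$ gives the cube-root term. If $\delta<3/T$, the choice $k=1$ already proves the whole theorem.

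Now suppose $\delta\ge3/T$. Chebyshev's inequality gives $\|\frac1T\sum_tw_t\xi_t\|\le\sigma$, and hence $Y_T\in K$, with probability at least $1-\delta/3$. Let $X_t=w_t\langle\xi_t,v_t-x^*\rangle$. Since $e^{\min(s,1)}\le1+s+s^2$ for all real $s$, Lemma 2 applies to $\psi_t=\min(\lambda X_t,1)-\lambda^2\sigma^2D^2$. By (10), with probability at least $1-2\delta/3$,
$$\sum_t\min(X_t,1/\lambda)\le\lambda\sigma^2D^2T+\frac{H+\log(3/\delta)}\lambda.$$

The part removed by truncation is at most $\sum_t(D\|\xi_t\|-1/\lambda)_+$. In forward time, each term has conditional mean at most $\lambda\sigma^2D^2/4$ and conditional second moment at most $\sigma^2D^2$. So with probability at least $1-\delta/3$, this sum is at most $\lambda\sigma^2D^2T/4+\sigma D\sqrt{3T/\delta}$.

Take $\lambda=\sqrt{(H+\log(3/\delta))/T}\,/(\sigma D)$ and apply (9) with $k=1$. ∎

### A.7 Proof of Proposition 1

By rescaling, it suffices to treat one convenient value of $D$ in each construction. We use whichever construction gives the larger bound.

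**Confidence.** Let $\mathcal C=\mathrm{conv}\{e_1,e_2\}$ and $F_j(x)=\epsilon x[j]$ for $j=1,2$. The two laws of the observations have relative entropy $T\epsilon^2/\tau^2$. Every output has $x[1]\le1/2$ or $x[2]\le1/2$. By the Bretagnolle–Huber inequality, for some $j$ the event $x[j]\le1/2$ has probability at least $\frac14e^{-T\epsilon^2/\tau^2}$ under $F_j$. On that event $\Delta_T\ge0.13\,\epsilon$. Take $\epsilon=\tau\sqrt{\log(1/(4\delta))/T}$.

This construction needs noise in only two coordinates. Such noise satisfies Assumption 3 with $\sigma=2\sqrt2\tau$, which proves the last claim of the proposition.

**Dimension.** We may assume $d\ge16$. Let $\mathcal C$ be a product of $m=\lfloor d/16\rfloor$ probability simplices with 16 coordinates each, so that $D=\sqrt{2m}$. Choose one coordinate uniformly and independently in each block. Let $F$ be $\epsilon$ times the sum of the chosen coordinates, where $\epsilon=\tau/(8\sqrt T)$.

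By Pinsker's inequality, deleting the term of one block from $F$ changes the law of the observations by at most $1/16$ in total variation. After the deletion, the output puts expected mass $1/16$ on the chosen coordinate of that block. Hence $\mathbb EF(x_T)\le OPT/8$.

So for some choice of coordinates, $F(x_T)\le OPT/2$ with probability at least $3/4$. On that event, $\Delta_T\ge0.13\,\epsilon m=\Omega(\tau D\sqrt{d/T})$. ∎

### A.8 Proof of Theorem 4

By rescaling, assume $D=\sqrt2$. We use parameters $k$ and $n$, chosen at the end of the proof. Put
$$\epsilon=\frac{\sigma}{1400\sqrt n},\qquad\rho_{\min}=\min_t\rho_t,\qquad\kappa=\epsilon\rho_{\min}.$$

**The instance.** Let $\mathcal X=[0,1]^d$. Let $\mathcal C$ be the probability simplex on $2k+1\le d$ coordinates, labeled $0$ and $(i,\pm)$ for $i=1,\dots,k$. Define
$$F(x)=(\epsilon+\kappa)\,x[0]+\sum_{i,\pm}\phi(x[i,\pm]),\qquad\phi(s)=\int_0^s(\epsilon-Lr)_+\,dr\le\frac{\epsilon^2}{2L}.$$
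This function is monotone, DR-submodular and $L$-smooth, and $OPT\ge\epsilon+\kappa$.

Divide the iterations into $k$ consecutive phases, each of length at most $\lceil T/k\rceil$. In phase $i$ the noise is
$$\xi=\tfrac\sigma3\,z\,(e_{i,+}-e_{i,-}),\qquad z\sim\mathcal N(0,1).$$
It satisfies Assumption 3, because $\mathbb Ee^{2z^2/9}=(5/9)^{-1/2}<e$.

Write $r=\gamma D$ and $r'=\gamma V/T$. In part (a) we will have $n\le T$, so $\gamma\le\gamma_0$ implies
$$Lr\le\kappa,\qquad2r'<\kappa\rho_{\min},\qquad r\sqrt d<1/(2T).\tag{12}$$
In part (b), (12) holds because $\gamma=0$. Since $\|x_{t-1}\|_1=(t-1)/T$, the integer nearest to $T\|q_t\|_1$ is $t-1$. The phase is thus a function of the query point, as the oracle model requires. For $k=1$ the noise does not depend on the query point at all.

**The good coordinate is rarely chosen.** The weight of sample $j$ in $\bar g_t$ is $c_{t,j}=\rho_j\prod_{l=j+1}^t(1-\rho_l)$. These weights sum to at most $1$, and $c_{t,t}\ge\rho_{\min}$.

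Before phase $i$, the coordinates $(i,\pm)$ receive no noise and have partial derivatives at most $\epsilon$. So
$$\bar g_t[0]-\bar g_t[i,\pm]\ge\kappa\rho_{\min}-2r'>0.$$
These coordinates are therefore not selected before phase $i$. It follows that their partial derivatives at all earlier query points are at least $\epsilon-Lr$.

Now let $t$ lie in phase $i$. Let $c$ be the vector of weights $c_{t,j}$ over the times $j\le t$ in this phase, and let $G_t=\frac\sigma3\sum_jc_jz_j$. By (12) and $\kappa\le\epsilon\|c\|_1$,
$$\bar g_t[0]-\bar g_t[i,\pm]\le2r'+\kappa+Lr+\epsilon\|c\|_1\mp G_t\le4\epsilon\|c\|_1\mp G_t.$$
Thus $v_t[0]>0$ requires $|G_t|\le4\epsilon\|c\|_1$. The variable $G_t$ is Gaussian with standard deviation $\sigma\|c\|_2/3$.

Suppose that
$$\|c\|_1\le\sqrt{2n}\,\|c\|_2\ \text{ for every }t,\qquad\text{and}\qquad k\epsilon\le L/10.\tag{13}$$
The first condition gives
$$\mathbb P(v_t[0]>0)\le\sqrt{2/\pi}\cdot12\,\epsilon\sqrt{2n}/\sigma<0.01.$$
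By Markov's inequality, $x_T[0]\le0.1$ with probability at least $0.9$. By the second condition, the decoys contribute at most $k\epsilon^2/L\le0.1\epsilon$ to $F$. Hence, with probability at least $0.9$, we have $F(x_T)\le0.2\,OPT$ and $\Delta_T\ge0.4\epsilon$. It remains to choose $k$ and $n$ so that (13) holds.

**Part (a).** Take
$$k=\big\lfloor\min\{(d-1)/2,\ (L^2T/\sigma^2)^{1/3}\}\big\rfloor,\qquad n=T/k.$$
The hypotheses give $1\le k\le T$. Each phase has length at most $2n$, so the Cauchy–Schwarz inequality gives the first condition in (13). The second holds because $k^{3/2}\le L\sqrt T/\sigma$. The value $\epsilon=\sigma\sqrt{k/T}/1400$ has the stated order.

**Part (b).** Take $k=1$ and $n=1/\rho_T$. The second condition in (13) holds by hypothesis. For the first, let $Q_t=\sum_jc_{t,j}^2$. Then $Q_1=\rho_1^2\ge\rho_1/2$. Since the schedule is nonincreasing, induction gives
$$Q_t=(1-\rho_t)^2Q_{t-1}+\rho_t^2\ge(1-2\rho_t)\rho_t/2+\rho_t^2=\rho_t/2.$$
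So $\|c\|_1\le1\le\sqrt{2n}\,\|c\|_2$. ∎

### A.9 Proof of Theorem 5

Define
$$\xi_t=g_t-\mu_t,\qquad e_t=p_t-\mu_t,\qquad E_t=\|e_t\|^2,\qquad A_t=\|y_t-x^*\|^2\le4D^2.$$
Both $e_t$ and $y_t$ are determined before $z_t$ is drawn. Since $v_t$ maximizes $\langle p_t,\cdot\rangle$ over $\mathcal C$,
$$\langle\mu_t,x^*-v_t\rangle\le\langle e_t,v_t-x^*\rangle=\langle e_t,y_t-x^*\rangle+\langle e_t,v_t-y_t\rangle.\tag{14}$$
We bound each of the last two terms by a telescoping expression.

**The anchor.** We have $g_t-p_t=\xi_t-e_t$ and $x^*\in B(D)$. Nonexpansiveness of $\mathcal P_{B(D)}$ gives
$$\langle e_t,y_t-x^*\rangle\le\frac\beta{2\rho}(A_t-A_{t+1})+\langle\xi_t,y_t-x^*\rangle+\frac\rho\beta\big(\|\xi_t\|^2+E_t\big).\tag{15}$$

**The momentum.** Let $\nu_t=(\mu_{t+1}-\mu_t)/\rho$, so that $\|\nu_t\|^2\le L^2D^2/T\le\rho U^2$. The update of $p_t$ reads $e_{t+1}=e_t+\rho h_t$, where
$$h_t=-e_t+\xi_t-\beta(v_t-y_t)-\nu_t.$$
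Expanding $E_{t+1}$ gives the identity
$$\beta\langle e_t,v_t-y_t\rangle=\frac{E_t-E_{t+1}}{2\rho}-E_t+\langle e_t,\xi_t\rangle-\langle e_t,\nu_t\rangle+\frac\rho2\|h_t\|^2.$$
We have $-\langle e_t,\nu_t\rangle\le E_t/4+\rho U^2$ and $\|h_t\|^2\le4(E_t+\|\xi_t\|^2+4U^2+\rho U^2)$. Therefore
$$\beta\langle e_t,v_t-y_t\rangle\le\frac{E_t-E_{t+1}}{2\rho}-\Big(\frac34-2\rho\Big)E_t+\langle e_t,\xi_t\rangle+2\rho\|\xi_t\|^2+10\rho U^2.\tag{16}$$

**Summation.** The weights increase to $w_T=1$, and $w_t-w_{t-1}=\rho^2w_t$. Hence
$$\sum_tw_t(A_t-A_{t+1})\le4D^2,\qquad\sum_tw_t(E_t-E_{t+1})\le E_1+\rho^2\sum_tw_tE_t.$$
Insert (15) and (16) into (14), multiply by $w_t$ and sum. The total coefficient of $w_tE_t/\beta$ is $-\frac34+\frac72\rho$, which is at most $-\frac14$ because $\rho\le1/7$. We obtain
$$
\begin{aligned}
\sum_tw_t\langle\mu_t,x^*-v_t\rangle\le{}&12UD\sqrt T+\sum_tw_t\langle\xi_t,y_t-x^*\rangle\\
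&+\frac DU\Big[\frac{\sqrt T}2E_1+\frac3{\sqrt T}\sum_t\|\xi_t\|^2+\sum_tw_t\Big(\langle e_t,\xi_t\rangle-\frac{E_t}4\Big)\Big].
\end{aligned}\tag{17}
$$

**Concentration.** Let $\ell=\log(4/\delta)\le2T$. Each of the following four bounds fails with probability at most $e^{-\ell}=\delta/4$.

1. By (2) with $\tau=\sqrt2\sigma$ and a Chernoff bound, $\sum_tw_t\langle\xi_t,y_t-x^*\rangle\le4\sigma D\sqrt{T\ell}$.
2. By (6) applied to the initial batch, $\sqrt T\,E_1\le2\sigma^2(1+\sqrt{3\ell})^2$.
3. By Assumption 3 and Markov's inequality, $\sum_t\|\xi_t\|^2\le\sigma^2(T+\ell)$.
4. We have $\sum_tw_t(\langle e_t,\xi_t\rangle-E_t/4)\le4\sigma^2\ell$. Indeed, by (2) and $w_t\le1$, the exponential of $1/(4\sigma^2)$ times the partial sums is a supermartingale.

When all four hold, the inequalities $\sigma\le U$ and $\ell\le2T$ show that the right side of (17) is $O(UD\sqrt T+\sigma D\sqrt{T\ell})$. Substituting into (5), with $U=\sigma+LD\,T^{-1/4}$, proves the theorem. ∎
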